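# Lost-Sales Inventory Control under Lead Times and Adversarial Demand with Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lost-sales inventory control with a lead time is a basic online learning problem in which feedback is censored, actions are delayed, and the state need not forget its past. Known regret bounds require independent demand, and the best of them grows linearly with the lead time $L$. We remove both limitations. The main step is a sample-path inequality that bounds the cost difference between any two policies by a one-dimensional linear regret plus a movement cost. Its coefficients depend only on when the learner's own shelf is empty.

With holding cost $h$, penalty $p$ and capacity $U$, a deterministic algorithm has regret $O(U\sqrt{\Gamma hpT})$ under adversarial demand, up to a term independent of the horizon $T$. Here $\Gamma=1+h\tau/(p+h(L+1))$, and $\tau$ bounds the expected time for demand to add up to $U$. A lower bound matches this rate in every parameter when $\tau\ge2(L+1)$. For i.i.d. demand, the leading term is $O(U\sqrt{hpT})$ for every distribution and every lead time. We also obtain the optimal $\sqrt{KT}$ rate against an unknown number $K$ of regimes, and an extension to products that share a capacity.

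## I. Introduction

A retailer orders stock well before it can be sold, and customers who find the shelf empty leave without being counted. An order therefore affects both future cost and future information. The standard benchmark is the best *base-stock policy*, which keeps the stock on hand plus the stock on order at a fixed level. We ask whether a learner that sees only its sales can compete with this benchmark when demand follows no statistical model, and what the lead time costs it.

Three lines of work give partial answers. For i.i.d. demand, regret has fallen from $O(T^{2/3})$ [1], to $O(\sqrt T)$ with a constant exponential in $L$ [2], to $\tilde O(L\sqrt T)$ [3]. Piecewise-stationary demand is treated in [4], but to our knowledge no $\sqrt{KT}$ bound is known when sales are lost and $L>0$. Online convex optimization handles non-i.i.d. demand when orders arrive immediately [5]–[7]. We know of no regret bound that allows adversarial demand, censoring and a positive lead time together.

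Our starting point is that sales in any $L+1$ consecutive periods are capped by an earlier inventory position. The cap is met exactly when the shelf ends up empty. Covering the learner's empty-shelf periods with such windows bounds how much more any other policy could have sold. The cover has to be built backward in time, but a forward scan finds each window to within $L$ periods. This gives an online gradient whose only error comes from movement of the inventory position. Table I compares the resulting guarantees.

**Table I. Leading regret terms for inventory learning.**

| Work | Demand | Lead time | Regret |
|---|---|---|---|
| Huh et al. [1] | i.i.d. | any | $O(T^{2/3})$ |
| Zhang et al. [2] | i.i.d. | any | $e^{O(L)}\sqrt T$ |
| Agrawal and Jia [3] | i.i.d., atom at 0 | any | $\tilde O((L+1)\max\{h,p\}U\sqrt T)$ |
| [5]–[7] | non-i.i.d. | zero | $\tilde O(\sqrt T)$ |
| Theorem 2 | adversarial | any | $O(U\sqrt{\Gamma hpT})$ |
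| Theorem 3 | every i.i.d. law | any | $O(U\sqrt{hpT})$ |
| Corollary 1 | $K$ regimes | any | $O(U\sqrt{\Gamma hpKT})$ |

The paper makes three contributions.

- **Reduction to linear losses.** Theorem 1 holds on every demand sequence and for every pair of policies. It uses no mixing or stability property.
- **Minimax static and dynamic regret.** Theorems 2, 4 and 5 determine the regret up to a universal constant for $\tau\ge2(L+1)$ and long horizons.
- **A stochastic bound without distributional assumptions.** For expected regret, Theorem 3 removes the factor $L+1$, the logarithms and the conditions on the demand law from the leading term of [3].

## II. Related Work

We review stochastic inventory learning, its non-i.i.d. counterpart, and online learning with memory.

### A. Learning Lost-Sales Systems with Lead Times

Janakiraman and Roundy [8] proved that cost is convex in the base-stock level. Huh et al. [1] and Zhang et al. [2] estimate its derivative by following a marginal unit of stock. Our gradient signal is a form of their derivative. What is new is that it remains valid on every sample path while the level changes. Agrawal and Jia [3] combine convexity with stochastic convex bandits and obtain a high-probability bound. Amiri, Sinclair and Udenio [4] allow the demand law to change. They charge the learner the steady-state costs of the levels it uses, whereas we charge the costs it actually incurs.

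### B. Online Inventory Optimization

Huh and Rusmevichientong [9] separated a learned target from the level that leftover stock allows, and we use this device. Hihat et al. [5] treat non-i.i.d. demand and show that demand must be kept from vanishing. Ichikawa et al. [6] introduce the sell-out period and charge leftover stock to movement of the target, as we do in Lemma 3. Pineci and Xu [7] obtain optimal bounds on general convex capacity sets. These results assume zero lead time.

### C. Online Learning with Delay and Memory

A delay of $L$ multiplies the regret of general online prediction by $\sqrt{L+1}$ [10]. Online control reduces to learning with memory when the system is stable [11], which ours need not be. For dynamic regret we use the path-length analysis of Zinkevich [12], a grid of step sizes whose losses include movement [13], [14], and the movement bound for multiplicative weights [15].

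## III. Problem Setup

Write $x[a,b]=\sum_{t=a}^b x_t$, which is zero if $a>b$, and $x_\pm=\max\{\pm x,0\}$. Euclidean projection is denoted by $\Pi$. Quantities with a nonpositive time index are zero. Table II lists the parameters.

**Table II. Principal notation.**

| Symbol | Meaning |
|---|---|
| $L\ge0$, $m=L+1$ | Lead time and window length |
| $T\ge m$, $U>0$ | Horizon and capacity |
| $h,p>0$ | Holding cost and lost-sales penalty |
| $\tau\ge1$ | Integer bound on the sell-out time |
| $\kappa=p+hm$, $\lambda=\kappa+h\tau$ | Prices of movement |
| $\Gamma=\lambda/\kappa$, $A=hpT/\kappa$ | Scale factors, with $\lambda A=\Gamma hpT$ |

### A. System Model and Task Definition

The system starts empty. In period $t$ the learner orders a real quantity $q_t\ge0$, the order $q_{t-L}$ arrives, and demand $d_t\ge0$ occurs. The stock on hand, the sales and the leftover are
$$I_t=J_{t-1}+q_{t-L},\qquad s_t=\min\{I_t,d_t\},\qquad J_t=I_t-s_t .$$
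The *position* after ordering is $y_t=q[1,t]-s[1,t-1]$. Every policy must keep $y_t\le U$. The total cost is
$$C=\sum_{t=1}^T\bigl(hJ_t+p(d_t-s_t)\bigr).$$

Since $J_t=q[1,t-L]-s[1,t]$, we have $J_t=y_j+q[j+1,t-L]-s[j,t]$ whenever $t\ge j+L$. In particular,
$$J_t=y_{t-L}-s[t-L,t],\tag{1}$$
$$J_t=0\ \text{ and }\ t\ge j+L\quad\Longrightarrow\quad s[j,t]\ge y_j.\tag{2}$$

A comparator runs its own system on the same demands and may know them in advance. Its quantities carry a star. Define
$$\operatorname{Reg}_T(P)=C-\inf\Bigl\{C^*:\ \sum_{t<T}|y^*_{t+1}-y^*_t|\le P\Bigr\}.$$
Thus $\operatorname{Reg}_T(0)$ is the regret against the best base-stock policy in hindsight.

### B. Assumptions

Demands are defined for all $t\ge1$, and $\mathcal F_t$ is the history through period $t$. For $x>0$ let
$$\theta_t(x)=\inf\{n\ge1:\ d[t,t+n-1]\ge x\}.$$
Each upper bound on regret uses one of two alternative conditions.

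**Assumption 1 (Sell-out time).** $\mathbb E[\theta_t(U)\mid\mathcal F_{t-1}]\le\tau$ for every $t$.

**Assumption 2 (Stationary demand).** The demands are i.i.d. with an arbitrary unknown law.

Assumption 1 covers any adversary who supplies demand at least $U$ in every $\tau$ consecutive periods. We then say that it holds *surely*. By optional stopping, it also covers any process with $\mathbb E[\min\{d_t,U\}\mid\mathcal F_{t-1}]\ge\mu$, with $\tau=\lceil2U/\mu\rceil$. Since $\Gamma\le1+\tau/m$, we get $\Gamma=O(1)$ whenever $U=O(m\mu)$.

## IV. The Marked-Unit Algorithm

The algorithm maintains a target $z_t$, orders up to it when possible, and corrects it according to whether the shelf is empty.

**Algorithm 1 (Marked-unit gradient descent).** Fix $\eta>0$. Set $z_1=0$ and $t_{\rm last}=0$. In each period $t$:

1. **Order** up to $y_t=\max\{z_t,\ y_{t-1}-s_{t-1}\}$.
2. **Observe** the sales $s_t$, and hence $J_t$.
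3. **Classify** the period.
   - If $t-t_{\rm last}\le L$, it is *waiting*, and $g_t=0$.
   - Otherwise, if $J_t=0$, it is *marked*. Set $g_t=-p$ and $t_{\rm last}=t$.
   - Otherwise it is *idle*, and $g_t=h$.
4. **Update** $z_{t+1}=\Pi_{[0,U]}(z_t-\eta g_t)$.

### A. Implementation Considerations

Each period takes constant time and memory. Lost demand is never observed or estimated. The best step size under Assumption 1 uses $\tau$. The choice $\eta=U/\sqrt{hpT}$ does not, and by (9) below it loses only a factor $O(\sqrt\Gamma)$.

### B. Per-Step Reasoning

Think of one unit of stock that is always sold last. It costs $h$ in each period that it sits on the shelf and saves $p$ when the shelf empties. Its replacement then spends $L$ periods in transit.

Step 3 can be applied to the trajectory of any policy. Let $t_1<t_2<\cdots$ be the marked periods and put $t_0=0$. Let $N$ and $N_0$ count the marked and idle periods in $[1,T]$. Each mark is preceded by its own $L$ waiting periods, so
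$$mN+N_0\le T.\tag{3}$$

### C. Window Covers Versus Fading Memory

If $d_t\ge U$ for all $t$, the sales of a base-stock policy satisfy $s_t=s_{t-m}$ for $t>m$. Any pattern in the pipeline then persists forever. We therefore compare total sales directly and never require two trajectories to approach each other.

## V. Main Results

We first prove the reduction (§V-A) and control the target (§V-B). The adversarial, stochastic and dynamic bounds follow (§V-C to §V-E). We end with the lower bound (§V-F) and shared capacity (§V-G).

### A. Inventory-to-Linear-Loss Reduction

**Lemma 1 (Cost identity).** For every policy there is $B\in[0,LU]$ with
$$C=p\,d[1,T]+h\,y[1,T]-\kappa\,s[1,T]-hB.$$

*Proof.* By (1), $J[1,T]=\sum_{j=1}^{T-L}(y_j-s[j,j+L])$. Put $B=\sum_{j=T-L+1}^T(y_j-s[j,T])$. Each term of $B$ is at most $U$ and equals $J_T+q[T-L+1,j]\ge0$.

There are no sales in $[1,L]$, and every later $s_t$ occurs exactly $m$ times in the two sums together. Hence $J[1,T]+B=y[1,T]-m\,s[1,T]$. Substitute this into $C$. ∎

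**Lemma 2 (Window cover).** Fix a policy and a demand sequence. There are periods $r_i\in[t_i-L,t_i]$, $1\le i\le N$, such that every comparator satisfies
$$s^*[1,T]-s[1,T]\le\sum_{i=1}^N(y^*_{r_i}-y_{r_i}).$$

*Proof.* Let $\mathcal Z=\{t\in[m,T]:J_t=0\}$. Take its largest element $u$, delete $[u-L,u]$, and repeat. This produces $u_1<\dots<u_{N'}$ in $\mathcal Z$, spaced at least $m$ apart. The windows $W_i=[u_i-L,u_i]\subseteq[1,T]$ are disjoint and cover $\mathcal Z$.

The marks $t_1,\dots,t_N$ also lie in $\mathcal Z$ and are spaced at least $m$ apart. Their forward windows $F_i=[t_i,t_i+L]$ are disjoint and cover $\mathcal Z$. Each $W_i$ contains at most one mark, so $N\le N'$. Each $F_i$ contains at most one $u_j$, so $N'\le N$. Thus $N=N'$ and $u_i\in F_i$. Set $r_i=u_i-L$.

By (1), the policy sells exactly $y_{r_i}$ during $W_i$, while the comparator sells at most $y^*_{r_i}$. Consider a period $t$ outside all the $W_i$. Either $t\le L$ and neither system sells anything, or $J_t>0$ and $s_t=d_t\ge s^*_t$. Summing proves the claim. ∎

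**Theorem 1 (Pathwise reduction).** For any policy, comparator and demand sequence, put $\Delta_t=y_t-y^*_t$. With $g_t$ computed from the policy's own trajectory,
$$C-C^*\le\sum_{t=1}^Tg_t\Delta_t+2\kappa\sum_{t<T}(\Delta_{t+1}-\Delta_t)_++3hLU.$$

*Proof.* Lemmas 1 and 2 give
$$C-C^*\le h\,\Delta[1,T]-\kappa\sum_{i=1}^N\Delta_{r_i}+hLU.$$
Set $\Delta_t=\Delta_T$ for $t>T$. The horizon consists of $[1,L]$, the idle periods, and the windows $F_i$. The last window overhangs $T$ by at most $L$ periods. Since $|\Delta_t|\le U$,
$$C-C^*\le h\sum_{t\le T\text{ idle}}\Delta_t+\sum_{i=1}^N\Bigl(h\sum_{t\in F_i}\Delta_t-\kappa\Delta_{r_i}\Bigr)+3hLU.$$
Because $\kappa=p+hm$, the $i$-th bracket equals
$$-p\Delta_{t_i}+\kappa(\Delta_{t_i}-\Delta_{r_i})+h\sum_{t\in F_i}(\Delta_t-\Delta_{t_i}).$$

The first term is $g_{t_i}\Delta_{t_i}$. The second is at most $\kappa$ times the upward movement of $\Delta$ on $[t_i-L,t_i]$. The third is at most $hL\le\kappa$ times its upward movement on $F_i$. Each of these two families of intervals is disjoint, which gives the result. ∎

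### B. Target Tracking and Gradient Steps

For targets $z_t\in[0,U]$, define
$$V^\pm=\sum_{t=1}^T(z_{t+1}-z_t)_\pm,\qquad o_t=y_t-z_t\ge0.$$
If $z_1=0$, then $V^-\le V^+$.

**Lemma 3 (Excess stock).** Apply Step 1 to any targets $z_t\in[0,U]$ that are $\mathcal F_{t-1}$-measurable.

(i) $y_{t+1}-y_t\le(z_{t+1}-z_t)_+$.

(ii) If $o_t>0$, there is $j<t$ with $y_t\le z_j$ and $d[j+L,t-1]<z_j$.

(iii) Under Assumption 1, $\mathbb E\,o[1,T]\le(L+\tau)\,\mathbb EV^-$. If the assumption holds surely, the expectations can be dropped.

*Proof.* Part (i) follows from $y_{t+1}\le\max\{z_{t+1},y_t\}$ and $y_t\ge z_t$.

For (ii), let $j<t$ be the last period with $y_j=z_j$. It exists because $y_1=z_1$. Nothing is ordered in $[j+1,t]$, so $0<y_t=z_j-s[j,t-1]$. By (2), the shelf is never empty in $[j+L,t-1]$. Demand there equals sales, and these total less than $z_j$.

For (iii), part (ii) gives $o_t\le\sum_{l=j}^{t-1}(z_l-z_{l+1})_+$. Every $l$ in this sum has $d[l+m,t-1]<U$, so $t-l\le L+\theta_{l+m}(U)$. Hence
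$$o[1,T]\le\sum_{l=1}^T(z_l-z_{l+1})_+\bigl(L+\theta_{l+m}(U)\bigr).$$
Condition the $l$-th term on $\mathcal F_l$. ∎

Theorem 1, Lemma 3(i) and $g_to_t\le ho_t$ show that every comparator of path length at most $P$ satisfies
$$C-C^*\le\sum_{t=1}^Tg_t(z_t-y_t^*)+2\kappa(V^++P)+h\,o[1,T]+3hLU.\tag{4}$$

**Lemma 4 (Gradient steps).** Apply Step 4, from $z_1=0$, to the signals $g_t$ of any trajectory. Then
$$\kappa V^+\le\eta hpT+pU,\qquad\text{so}\qquad V^+\le\eta A+U.\tag{5}$$
Moreover, every sequence $u_t\in[0,U]$ of path length at most $P$ satisfies
$$\sum_{t=1}^Tg_t(z_t-u_t)\le\frac{U^2+2UP}{2\eta}+\kappa V^+.\tag{6}$$

*Proof.* We have $V^+\le\eta pN$ and $V^+\le V^-+U\le\eta hN_0+U$. Multiply these by $hm$ and $p$ respectively, add, and use (3). This gives (5).

The point $z_{t+1}$ minimizes $g_tz+(z-z_t)^2/(2\eta)$ on $[0,U]$. Strong convexity gives
$$g_t(z_{t+1}-u_t)\le\frac{(z_t-u_t)^2-(z_{t+1}-u_t)^2}{2\eta}.$$
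Replacing $u_t$ by $u_{t+1}$ changes a square by at most $2U|u_{t+1}-u_t|$. The right sides therefore sum to at most $(U^2+2UP)/(2\eta)$. Finally, $\sum_tg_t(z_t-z_{t+1})=hV^-+pV^+\le\kappa V^+$. ∎

### C. The Main Theorem

**Theorem 2 (Adversarial demand).** On every demand sequence, Algorithm 1 satisfies
$$\operatorname{Reg}_T(0)\le\frac{U^2}{2\eta}+3\eta hpT+3\kappa U+h\,o[1,T].\tag{7}$$
Under Assumption 1, with $\eta=U/\sqrt{8\Gamma hpT}$,
$$\mathbb E\operatorname{Reg}_T(0)\le3U\sqrt{\Gamma hpT}+4\lambda U.\tag{8}$$
If the assumption holds surely, then (8) holds without the expectation.

*Proof.* Substituting (5) and (6) into (4) with $P=0$ gives (7). Lemma 3(iii) and (5) give $h\,\mathbb E\,o[1,T]\le\lambda(\eta A+U)$. Since $hpT\le\lambda A=\Gamma hpT$,
$$\mathbb E\operatorname{Reg}_T(0)\le\frac{U^2}{2\eta}+4\eta\,\Gamma hpT+4\lambda U.\tag{9}$$
Insert the step size. ∎

A longer lead time raises the price $\kappa$ of moving the target. By (5), it lowers the amount of movement in the same proportion. This cancellation is why the usual delay factor is absent.

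### D. Stochastic Demand without a Sell-Out Condition

Slow demand clears excess stock slowly, but it also raises the target rarely. For i.i.d. demand these effects cancel.

**Theorem 3 (Every i.i.d. law).** Under Assumption 2 alone, Algorithm 1 with $\eta=U/\sqrt{26hpT}$ satisfies
$$\mathbb E\operatorname{Reg}_T(0)\le U\sqrt{26\,hpT}+3\kappa U.$$

*Proof.* By (7), it suffices to show that $\mathbb E\,o[1,T]\le10\eta pT$.

Let $H(x)=\mathbb E\min\{\theta_1(x),T\}$. This function is nondecreasing. Waiting twice for demand $x$ yields demand at least $2x$, so the strong Markov property gives $H(2x)\le2H(x)$.

*Charging excess stock to descents.* Suppose $o_t>0$ and take $j$ from Lemma 3(ii). The interval $\bigl((z_j+z_t)/2,\ z_j\bigr]$ has length at least $o_t/2$. For each $x$ in it, some $l\in[j,t-1]$ has $z_{l+1}<x\le z_l$, and then $d[l+m,t-1]<z_j<2x$. Thus
$$o_t\le2\sum_{l<t:\ z_{l+1}<z_l}\ \int_{z_{l+1}}^{z_l}\mathbf 1\{d[l+m,t-1]<2x\}\,dx.$$
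For fixed $l$ and $x$, the indicator equals one for at most $L+\min\{\theta_{l+m}(2x),T\}$ values of $t\in(l,T]$. This bound is independent of $\mathcal F_l$, so
$$\mathbb E\,o[1,T]\le2\,\mathbb E\sum_{l\le T:\ z_{l+1}<z_l}\ \int_{z_{l+1}}^{z_l}\bigl(L+2H(x)\bigr)dx.$$

*Charging descents to marks.* Since $z_1=0$ and the integrand is nonnegative, the sum over descents is at most the corresponding sum over ascents. Ascents occur only at marks and have length at most $\eta p$. Therefore
$$\mathbb E\,o[1,T]\le2\eta p\ \mathbb E\Bigl[LN+2\sum_{i=1}^NH(z_{t_i+1})\Bigr].\tag{10}$$

*Spacing of marks.* Continue the algorithm beyond $T$. If $t_{i+1}<\infty$, then (2) with $j=t_i+1$ gives $d[t_i+1,t_{i+1}]\ge z_{t_i+1}>0$. So in all cases
$$t_{i+1}-t_i\ge\theta_{t_i+1}(z_{t_i+1}).$$
Each $t_i$ is a stopping time, and $i\le N$ means $t_i\le T$. Conditioning on $\mathcal F_{t_i}$ gives
$$\mathbb E\sum_{i=1}^NH(z_{t_i+1})\le\mathbb E\sum_{i=1}^N\min\{t_{i+1}-t_i,\,T\}\le2T.$$
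As $LN\le T$, the right side of (10) is at most $10\eta pT$. ∎

### E. Dynamic Regret with Unknown Path Length

We now replace Step 4 by an ensemble. For integers $0\le k\le\frac12\log_2T$, let $z^k_t$ follow Step 4 with $\eta_k=2^kU/\sqrt{\lambda A}$. All copies use the signals $g_t$ of the one real system. Define
$$\ell_t(z)=g_tz+U(g_t)_-\ge0,\qquad c_{t,k}=\ell_t(z_t^k)+3\lambda(z^k_{t+1}-z^k_t)_+\in[0,4\lambda U].$$
With $\epsilon=\min\{1/2,\sqrt{\lambda/A}\}$, use the probability weights and target
$$w_{1,k}\propto2^{-k},\qquad w_{t+1,k}\propto w_{t,k}\Bigl(1-\frac{\epsilon c_{t,k}}{4\lambda U}\Bigr),\qquad z_t=\sum_kw_{t,k}z_t^k.$$

**Theorem 4 (Path-length bound).** Under Assumption 1, the ensemble satisfies, for every $P\ge0$,
$$\mathbb E\operatorname{Reg}_T(P)\le25\sqrt{\Gamma hpT\,U(U+P)}+25\lambda(U+P).$$
If the assumption holds surely, so does the bound.

*Proof.* Let $Q=\sum_t\ell_t(z_t)+3\lambda V^+$. By (4),
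$$C-C^*\le Q-\sum_t\ell_t(y_t^*)+3\lambda(U+P)+\bigl(h\,o[1,T]-\lambda V^+\bigr).\tag{11}$$
The last term does not depend on the comparator. By Lemma 3(iii), it is nonpositive in expectation, or surely in the sure case.

Put $\bar c_t=\sum_kw_{t,k}c_{t,k}$. The normalizer in the weight update is at most one. Hence the total variation between $w_t$ and $w_{t+1}$ is at most $\epsilon\bar c_t/(4\lambda U)$, and
$$(z_{t+1}-z_t)_+\le\sum_kw_{t,k}(z^k_{t+1}-z^k_t)_++\frac{\epsilon\bar c_t}{4\lambda}.$$
It follows that $Q\le(1+\epsilon)\sum_t\bar c_t$.

Compare the total unnormalized weight with that of copy $k$, using $-x-x^2\le\ln(1-x)\le-x$ on $[0,1/2]$. This gives
$$\sum_t\bar c_t\le(1+\epsilon)\sum_tc_{t,k}+\frac{4\lambda U}{\epsilon}\ln\frac1{w_{1,k}}.$$
Since $w_{1,k}\ge2^{-k-1}$,
$$Q\le(1+3\epsilon)\sum_tc_{t,k}+\frac{6\lambda U(k+1)}{\epsilon}.\tag{12}$$

We may assume $P\le(T-1)U$. Put $\rho=\sqrt{1+P/U}$ and choose $k$ with $2^k\le\rho<2^{k+1}$. The constant sequences $0$ and $U$ have total losses $UpN$ and $UhN_0$. By (3), the smaller is at most $UA$. Applying Lemma 4 to these two sequences and to $y^*$ gives
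$$\sum_tc_{t,k}\le\min\Bigl\{\sum_t\ell_t(y^*_t),\ UA\Bigr\}+6\rho U\sqrt{\lambda A}+4\lambda U.$$
Insert this in (12), and use $k+1\le\rho$ and $1/\epsilon\le2+\sqrt{A/\lambda}$. We obtain
$$Q-\sum_t\ell_t(y_t^*)\le24\rho U\sqrt{\lambda A}+22\lambda(U+P).$$
Together with (11), this proves the theorem. ∎

The stochastic literature uses a steady-state benchmark. Let $\bar C_F(S)$ be the long-run average expected cost, taken as a lower limit, of base-stock level $S$ under i.i.d. demand with law $F$.

**Corollary 1 (Piecewise-stationary demand).** Partition the horizon into $K$ fixed intervals of lengths $n_k$. Suppose demand in interval $k$ is i.i.d. with law $F_k$ of finite mean, and that Assumption 1 holds. Without knowing $K$ or the intervals, the ensemble satisfies
$$\mathbb EC-\sum_{k=1}^Kn_k\inf_{S\in[0,U]}\bar C_{F_k}(S)\le36U\sqrt{\Gamma hpKT}+52\lambda KU.$$

*Proof.* Fix levels $S_k\in[0,U]$. On interval $k$, consider sequences $0\le\sigma_t\le d_t$ whose sum over any $m$ or fewer consecutive periods is at most $S_k$. Let $M_k$ be their largest total.

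By (1), the sales of base-stock level $S_k$ obey these constraints in every block of $n_k$ periods. Lemma 1 therefore gives
$$n_k\bar C_{F_k}(S_k)\ge n_k\bigl(p\,\mathbb E_{F_k}d+hS_k\bigr)-\kappa\,\mathbb EM_k.$$

Let the comparator apply Step 1 with target $S_k$ in interval $k$, say $[a,b]$. Cover its empty-shelf periods in $[a+L,b]$ by disjoint backward windows, as in Lemma 2. It sells at least $S_k$ in each window and meets all other demand in $[a+L,b]$. Any feasible $\sigma$ puts at most $U$ in the first $L$ periods. So the comparator sells at least $M_k-U$ in the interval.

Lemmas 1 and 3(iii) now give
$$\mathbb EC^*\le\sum_kn_k\bar C_{F_k}(S_k)+\kappa KU+h(L+\tau)(K-1)U.$$
By Lemma 3(i), the comparator moves upward by at most $(K-1)U$ in total. Its path length is thus at most $(2K-1)U$. Apply Theorem 4. ∎

For $K=1$ this comparator has no excess stock, so the comparison needs no sell-out condition. Hence, for laws of finite mean, Theorem 3 also holds against $T\inf_S\bar C_F(S)$, with $4\kappa U$ in place of $3\kappa U$.

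### F. Matching Minimax Lower Bound

**Theorem 5.** Let $\tau\ge2m$. There are a demand process satisfying Assumption 1 and a number $T_0=T_0(h,p,L,\tau)$ such that, for all $K\ge1$ and $T\ge KT_0$, every randomized learner has
$$\mathbb E\operatorname{Reg}_T\bigl((K-1)U\bigr)\ge\frac{U\sqrt{\Gamma hpKT}}{300}.$$
This holds even if the learner knows the law of the process and observes lost demand.

*Proof. The process.* Choose
$$(b,\gamma)=\begin{cases}(0,\ \tau)&\text{if }h\tau\ge\kappa,\\ (U/\tau,\ 1+p/h)&\text{otherwise.}\end{cases}$$
Put $\pi=p/(h\gamma)$ and $\psi=h\gamma-h-p$. Then $0\le\psi\le h\tau$, $b\psi=0$ and $mb\le U/2$.

Demand is $U$ in *spike* periods and $b$ otherwise. The first spike is at time $2m$. Each later spike ends a *cycle* of length $m+G_i$, where the $G_i$ are independent. With probability $1-\pi$ we have $G_i=0$. Otherwise $G_i$ is geometric on $\{1,2,\dots\}$ with mean $\gamma$. The mean cycle length is $\kappa/h$.

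If $b>0$, Assumption 1 holds surely. If $b=0$, the conditional expected time to the next spike is at most $\max\{2m,\kappa/h,\gamma\}=\tau$, so it holds again.

The variables $X_i=hG_i-p$ have mean zero and variance
$$v=hp(2\gamma-1)-p^2\ge hp\gamma\ge p\lambda/4.$$
For the last step, $\lambda\le2h\tau$ in the first case. In the second case $p>hm$, so $\lambda\le2\kappa\le4p$.

Let $\chi_t$ indicate that $[t-L,t]$ contains no spike, and put $\xi_t=h\chi_t-p\mathbf 1\{t\text{ is a spike}\}$. The sum of $\xi_t$ over cycle $i$ is $X_i$. For $t>2m$,
$$\mathbb E[\xi_t+\psi\chi_t\mid\mathcal F_{t-1}]=\psi\chi_{t-1}.\tag{13}$$
To check this, let $e$ be the time from the previous spike to $t$.

- If $e<m$, both sides vanish.
- If $e=m$, the left side is $\pi h\gamma-p=0$, and $\chi_{t-1}=0$.
- If $e>m$, a spike has probability $1/\gamma$. The left side is $h+\psi-(h+\psi+p)/\gamma=\psi$, and $\chi_{t-1}=1$.

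*The learner's cost.* Drop the common term $p\,d[1,T]$ and write $c_t=hJ_t-ps_t$. Considering spikes and other periods separately gives
$$c_t+\psi\chi_tJ_t\ge-pb+(I_t-b)_+(\xi_t+\psi\chi_t).$$
The stock $I_t\ge J_{t-1}$ is fixed before $d_t$. By (13) and $b\psi=0$, the right side has conditional mean at least $-pb+\psi\chi_{t-1}J_{t-1}$. Sum over $t>2m$. Sales in the first $2m$ periods are at most $2U$, so
$$\mathbb E\,c[1,T]\ge-pb(T-2m)-\psi U-2pU.\tag{14}$$

*The comparator's cost.* Suppose the comparator holds position $S_i\in\{mb,U\}$ during cycle $i$, and $S_1$ before the first cycle. Induction using (1) shows that in cycle $i$ its stock on hand is $b$ for the first $L$ periods and $S_i-Lb$ afterward. A spike leaves it with position $Lb$, so either level is feasible in the next cycle. In cycle $i$ we therefore have
$$c^*_t=-pb+(S_i-mb)\xi_t.$$
Also, $c^*[1,2m]\le2hmU$.

Let $n=\lfloor hT/(20\kappa K)\rfloor$. Split the first $nK$ cycles into $K$ consecutive groups of $n$, and let $\Sigma_k$ be the sum of the $X_i$ in group $k$. Let $\mathcal E$ be the event that these cycles take at most $T/2$ periods. Markov's inequality gives $\Pr(\mathcal E)\ge0.9$. On $\mathcal E$ they end by time $T$, provided $T\ge4m$.

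On $\mathcal E$, use level $U$ in group $k$ if $\Sigma_k<0$, use level $mb$ otherwise, and keep the last level until time $T$. Outside $\mathcal E$, use $mb$ throughout. The path length is at most $(K-1)U$.

These choices depend only on the first $nK$ cycles. By (13) and optional stopping, the sum of the $\xi_t$ after those cycles has nonpositive conditional mean. Combining with (14),
$$\mathbb E(C-C^*)\ge\frac U2\sum_{k=1}^K\mathbb E\bigl[\mathbf 1_{\mathcal E}(\Sigma_k)_-\bigr]-2\lambda U.$$

For large $T_0$, the central limit theorem gives $\Pr(\Sigma_k\le-\sqrt{nv}/2)\ge0.3$. Each expectation in the sum is then at least $\sqrt{nv}/10$. With $n\ge hT/(40\kappa K)$, we obtain
$$\mathbb E(C-C^*)\ge\frac{U\sqrt{\Gamma hpKT}}{20\sqrt{160}}-2\lambda U.$$
Since $20\sqrt{160}<253$, increasing $T_0$ completes the proof. ∎

The case $K=1$ matches Theorem 2, and general $K$ matches Theorem 4. In this range, censoring changes the minimax regret by at most a constant factor.

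### G. Products with a Shared Capacity

Consider $n$ products with lead times at most $L$ and cost coefficients at most $G$. Their vector of positions must always lie in a closed convex set $\mathcal K\subseteq[0,U]^n$. Assume that $\mathcal K$ is downward closed in the nonnegative orthant, and let $D=\max_{y\in\mathcal K}\|y\|_2$.

Compute the signals product by product, and update $z_{t+1}=\Pi_{\mathcal K}(z_t-\eta g_t)$ from $z_1=0$. With $R=L+\tau$, apply Step 1 to the coordinatewise minimum $\underline z_t=\min_{t-R\le j\le t}z_j$.

**Theorem 6.** Suppose Assumption 1 holds surely for every product, and set $\eta=D/(G\sqrt{11nRT})$. Then $y_t\in\mathcal K$ in every period. The regret against every vector of base-stock levels in $\mathcal K$ is at most
$$DG\sqrt{11n(L+\tau)T}+3nGLU.$$

*Proof.* By Lemma 3(ii), each coordinate of $y_t$ is at most that coordinate of $\underline z_j$ for some $j\in[t-R,t]$. Thus $\underline z_t\le y_t\le z_{t-R}$, which proves feasibility.

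Each gradient step has $\ell_1$ length at most $\eta nG$, so $\|y_t-z_t\|_1\le\eta nGR$. A sliding minimum rises only when its oldest entry was its unique minimizer. Hence $\underline z_{t+1}-\underline z_t\le(z_{t-R+1}-z_{t-R})_+$ in each coordinate. By Lemma 3(i), the total upward movement of all positions is at most $\eta nGT$.

Sum Theorem 1 over the products, each of which has $\kappa\le2GR$. Projected gradient descent has linear regret at most $D^2/(2\eta)+\eta nG^2T/2$ [12]. The total regret is therefore at most
$$\frac{D^2}{2\eta}+\eta nG^2T\Bigl(\frac12+R+4R\Bigr)+3nGLU.$$
Insert $\eta$ and use $R\ge1$. ∎

## VI. Conclusion

A cover of the learner's empty-shelf periods reduces lost-sales control with a lead time to online linear optimization with movement costs. This gives minimax static and dynamic regret without a model of demand. It also gives an i.i.d. bound whose leading term, at a given capacity, depends on neither the lead time nor the demand law.

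The results assume divisible stock and compare against positions of bounded path length. The lower bound concerns $\tau\ge2(L+1)$ and the conditional-mean form of Assumption 1. Integer orders, random lead times and capped base-stock benchmarks are not covered.
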